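# A Short Proof of Exponential Convergence for a Measurement-Fusion Distributed Filter over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lyu, Wen, Lv, Duan, and Shi bounded the steady-state covariance gap between their distributed filter and the centralized Kalman filter in terms of the fusion matrix $G$ and the fusion step number $l$. This note gives a short proof of their theorem. The setting is theirs: the steady-state Kalman gain is stabilizing, $\rho(G)<1$, and $l$ is any step number for which the distributed filter is stable. The covariance is a rational function of $G^l$ that is regular at zero, where it equals the centralized covariance. Hence the gap is $O(\|G^l\|_2)$, and both of their bounds follow. A separate one-step calculation improves this to $O(\|G^l\|_2^2)$. If $G$ is entrywise nonnegative and the gain has no zero column, the exponential rate is exactly $\rho(G)^2$.

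**Index Terms**—Distributed filter, consensus, directed graph, Lyapunov equation, convergence rate.

## I. Introduction

In a sensor network, the state of a system is often observable from all sensors together but from no single one. Consensus-based filters address this by exchanging data among neighbors $l$ times per sampling interval. Communication is costly, so it matters how quickly the accuracy of the centralized Kalman filter is recovered as $l$ grows.

Several works have studied this question. Battilotti et al. [2] showed that dynamic averaging of the estimates approximates the optimal centralized estimate when $l$ is large. Qian et al. [3] proved exponential convergence for consensus on measurements with doubly stochastic weights, using series expansions of the covariance gap. Lyu et al. [1] introduced a leader-following fusion of measurements over directed graphs. Their main performance result [1, Theorem 3] bounds the gap by $M_1l^{Nr}\rho(G)^{l-Nr}$ when $\rho(G)<1$, and by $M_2\|G\|_2^l$ when $\|G\|_2<1$. Here $G$ is the $Nr\times Nr$ fusion matrix.

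The proof in [1] follows the series method of [3], which requires the following work:

1. Two Lyapunov equations are subtracted, and the difference is expanded into a series with a nine-term remainder.
2. The terms are estimated one by one, and the series is summed using a combinatorial bound on matrix powers from [3].
3. The resulting constant contains the unknown distributed covariance, which must be bounded uniformly in $l$.

All three steps can be avoided by treating $G^l$ as a free variable. For a stabilizing Kalman gain, $\rho(G)<1$, and every $l$ at which the distributed filter is stable, this note contributes the following:

1. Both bounds of [1, Theorem 3] are proved from Cramer's rule and the Jordan form, without computing the gap (**Theorem 1**).
2. As a complement, the gap is shown to be $O(\|G^l\|_2^2)$, which doubles the exponent. The doubled exponent is exact when $G$ is entrywise nonnegative and the gain has no zero column (**Theorem 2**).

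The tools are classical. The sensitivity of the Lyapunov equation is studied in [4], and Bu et al. [5, Lemma 3.6] used Cramer's rule in the same way to show that the linear-quadratic cost is analytic in the feedback gain. Theorem 2 rests on the orthogonality between the Kalman error and the innovation [6], and is a network version of the familiar fact that a gain error has a second-order cost [6], [7]. A Lyapunov equation for the gap under the distributed dynamics appears, for a different continuous-time filter, in [8]. What is added here is the application of these ideas to the filter of [1].

Section II fixes the setting, and Section III recalls the filter. Section IV states the two theorems, Section V works out an example, and Section VI concludes. The appendices contain the proofs. Theorem 1 uses Appendices A–C only.

*Notations:* $\|\cdot\|_2$, $\rho(\cdot)$, and $\otimes$ denote the spectral norm, the spectral radius, and the Kronecker product. The all-ones vector is $1_N$, and $U_N=1_N1_N^T$. Inequalities between symmetric matrices refer to the semidefinite order. A matrix $M$ is Schur stable if $\rho(M)<1$.

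## II. Preliminaries and Problem Statement

### A. A Useful Lemma

**Lemma 1.** Let $M\in\mathbb R^{m\times m}$ be Schur stable.

1. There is $c>0$ such that $\|M^k\|_2\le c\,k^m\rho(M)^{k-m}$ for all $k\ge1$ (for $k\ge m$ if $\rho(M)=0$). In particular, $M^k\to0$.
2. For every $W$, the equation $Y=MYM^T+W$ has exactly one solution, and every sequence $Y_k=MY_{k-1}M^T+W$ converges to it.

These standard facts are proved in Appendix A.

### B. System Model

The system and its $N$ sensors are described by

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+\nu_{i,k},\quad i=1,\dots,N,$$

with $x_k\in\mathbb R^n$ and $y_{i,k}\in\mathbb R^{r_i}$. Stacking over the sensors gives $y_k=Cx_k+\nu_k\in\mathbb R^r$, where $r=\sum_i r_i$. The noises $\omega_k$ and $\nu_k$ are zero-mean and white, with covariances $Q\ge0$ and $R>0$. They are uncorrelated with each other and with the initial estimation errors, which have finite second moments.

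Let $a_{ij}=1$ if sensor $i$ receives data from sensor $j$, and $a_{ij}=0$ otherwise. The Laplacian of this directed graph is $\mathcal L=\operatorname{diag}\{\sum_j a_{ij}\}-[a_{ij}]$.

The steady-state Kalman gain $K$ is determined by $P\ge0$ and

$$\begin{aligned}
P&=A\bar PA^T+Q, & \Sigma&=CPC^T+R,\\
\bar P&=P-K\Sigma K^T, & K&=PC^T\Sigma^{-1}.
\end{aligned}\tag{1}$$

Since $\bar PC^T=KR$, this is the gain $\bar PC^TR^{-1}$ of [1].

**Assumption 1.** $P$ is the stabilizing solution of the Riccati equation (1), that is, $A-KCA$ is Schur stable.

**Remark 1.** In [1], $(C,A)$ is observable and the graph is strongly connected. Observability is invoked there to obtain Assumption 1. The precise statement is that the stabilizing solution exists if $(C,A)$ is observable and $(A,Q^{1/2})$ is stabilizable, for instance if $Q>0$ [6, Ch. 4]. Strong connectivity serves in [1] to achieve $\rho(G)<1$. This inequality is a hypothesis of the theorem, so connectivity is not needed below.

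### C. Problem Statement

The task is to bound the difference between the steady-state error covariances of the distributed and centralized filters, with constants that do not depend on $l$.

## III. Distributed Filter

### A. The Filter of Lyu et al.

At time $k$, sensor $i$ keeps an estimate $z_{ij,k}$ of each measurement $y_{j,k}$. It starts from $z^{(0)}_{ij,k}=C_jA\hat x_{i,k-1}$ and, with gains $\mu_{ij}>0$, computes for $s=0,\dots,l-1$

$$z^{(s+1)}_{ij,k}=z^{(s)}_{ij,k}-\mu_{ij}\Big[\sum_t a_{it}\big(z^{(s)}_{ij,k}-z^{(s)}_{tj,k}\big)+a_{ij}\big(z^{(s)}_{ij,k}-y_{j,k}\big)\Big].\tag{2}$$

Let $z^{(s)}_{i,k}$ stack these vectors over $j$. The state estimate is

$$\hat x_{i,k}=(A-KCA)\hat x_{i,k-1}+Kz^{(l)}_{i,k}.\tag{3}$$

The fusion matrix is

$$G=I_{Nr}-\Lambda(\mathcal L\otimes I_r+B),$$

where $\Lambda$ and $B$ are block diagonal with blocks $\mu_{ij}I_{r_j}$ and $a_{ij}I_{r_j}$, ordered lexicographically in $(i,j)$.

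### B. Estimation Error

For an arbitrary matrix $X\in\mathbb R^{Nr\times Nr}$, define

$$\begin{aligned}
\mathcal D_X&=(I_N\otimes K)(I_{Nr}-X),\\
\mathcal B_X&=I_{Nn}-\mathcal D_X(I_N\otimes C),\\
\mathcal A_X&=\mathcal B_X(I_N\otimes A),\\
\Phi_X&=\mathcal B_X(U_N\otimes Q)\mathcal B_X^T+\mathcal D_X(U_N\otimes R)\mathcal D_X^T.
\end{aligned}$$

The entries of these matrices are polynomials in the entries of $X$. Let $e_k$ stack the errors $\hat x_{i,k}-x_k$, and put $P_{k|k}=E\{e_ke_k^T\}$.

**Proposition 1.** With $X=G^l$,

$$e_k=\mathcal A_Xe_{k-1}-\mathcal B_X(1_N\otimes\omega_{k-1})+\mathcal D_X(1_N\otimes\nu_k),\tag{4}$$

and consequently $P_{k|k}=\mathcal A_XP_{k-1|k-1}\mathcal A_X^T+\Phi_X$.

Appendix B contains the derivation.

## IV. Performance Analysis

### A. Centralized Estimator

The centralized filter is (3) with $y_k$ in place of $z^{(l)}_{i,k}$. The stack of $N$ copies of its error satisfies (4) with $X=0$. Both filters therefore lead to the same equation,

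$$Y=\mathcal A_XY\mathcal A_X^T+\Phi_X.\tag{5}$$

Write $\Pi(X)$ for its solution whenever that solution is unique.

The matrix $\mathcal A_0=I_N\otimes(A-KCA)$ is Schur stable by Assumption 1. Call $l\ge1$ *admissible* if $\mathcal A(l):=\mathcal A_{G^l}$ is Schur stable. This is the condition under which [1] defines the steady state. If $\rho(G)<1$, then $\mathcal A(l)\to\mathcal A_0$, so all large $l$ are admissible.

By Lemma 1 and Proposition 1, the steady-state covariances of the centralized filter and, for admissible $l$, of the distributed filter are

$$P_{cc}=\Pi(0),\qquad P^{(l)}=\Pi(G^l).$$

### B. Convergence Analysis

Items 1) and 2) below are the statement of [1, Theorem 3].

**Theorem 1.** Suppose that Assumption 1 holds and $\rho(G)<1$. There are constants $M_0,M_1,M_2>0$, independent of $l$, such that every admissible $l$ satisfies

$$\|P^{(l)}-P_{cc}\|_2\le M_0\|G^l\|_2\tag{6}$$

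and the following bounds.

1. $\|P^{(l)}-P_{cc}\|_2\le M_1l^{Nr}\rho(G)^{l-Nr}$.
2. If $\|G\|_2<1$, then $\|P^{(l)}-P_{cc}\|_2\le M_2\|G\|_2^l$.

If $\rho(G)=0$, item 1) is read for $l\ge Nr$, since its right-hand side is otherwise undefined. The condition $\|G\|_2<1$ in item 2) already implies $\rho(G)<1$.

The proof is in Appendix C.

**Remark 2.** Expanding the definition gives

$$\mathcal B_{G^l}=I_N\otimes(I-KC)+(I_N\otimes K)G^l(I_N\otimes C).$$

Equation (9) of [1] prints the last term with a minus sign, although equation (34) there gives the plus sign. The proof of Theorem 1 uses only that $\mathcal A_X$ and $\Phi_X$ are polynomial in $X$ and reduce to the centralized matrices at $X=0$. It therefore covers either sign. For the same reason, it covers any gain $K$ that makes $A-KCA$ Schur stable.

### C. Exact Convergence Rate

For the true error covariance, the optimality of $K$ yields more. Define

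$$\Delta_l=P^{(l)}-P_{cc},\qquad Z_l=(I_N\otimes K)G^l(1_N\otimes I_r).$$

**Theorem 2.** Suppose that Assumption 1 holds and $\rho(G)<1$.

1. There is $M_3>0$ such that, for every admissible $l$,
$$\Delta_l=\mathcal A(l)\Delta_l\mathcal A(l)^T+Z_l\Sigma Z_l^T\tag{7}$$
and $\|\Delta_l\|_2\le M_3\|G^l\|_2^2$.
2. If $G$ is entrywise nonnegative and $K$ has no zero column, there is $M_4>0$ such that $\|\Delta_l\|_2\ge M_4\rho(G)^{2l}$ for every admissible $l$. Moreover,
$$\lim_{l\to\infty}\|\Delta_l\|_2^{1/l}=\rho(G)^2.$$

Appendix D gives the proof, which is independent of Theorem 1.

**Remark 3.** The local design rule of [1] is $0<\mu_{ij}\le1/([\mathcal L]_{ii}+a_{ij})$. By (2), it makes $G$ entrywise nonnegative, as item 2) requires.

## V. Example

The following case can be solved by hand. Take $n=1$, $A=0$, $Q=1$, and two mutually connected sensors with $C_1=C_2=1$ and $R=I_2$. Then $K=[\tfrac13\ \ \tfrac13]$ and $\bar P=\tfrac13$.

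The gains $\mu_{11}=\mu_{22}=1$ and $\mu_{12}=\mu_{21}=\tfrac12$ give $G^2=\tfrac12I_4$, so $\rho(G)=2^{-1/2}$. For even $l$, put $\epsilon=\rho(G)^l$. Each sensor computes $(1-\epsilon)(y_{1,k}+y_{2,k})/3$, and its error variance is

$$\frac{(1+2\epsilon)^2+2(1-\epsilon)^2}{9}=\frac13+\frac23\epsilon^2.$$

Thus $\|\Delta_l\|_2=\tfrac43\rho(G)^{2l}$, in agreement with Theorem 2. The minus sign discussed in Remark 2 would replace $1+2\epsilon$ by $1-2\epsilon$ and give a variance below the Kalman optimum $\tfrac13$. This confirms that the sign is a misprint.

## VI. Conclusion

For a stabilizing Kalman gain and $\rho(G)<1$, the convergence theorem of [1] follows from one observation: the steady-state covariance is a rational function of $G^l$ that is regular at zero. Orthogonality of the innovation removes the first-order term and doubles the exponent. The doubled exponent is exact for nonnegative $G$ when $K$ has no zero column.

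## Appendix A: Proof of Lemma 1

Item 1): Let $J$ be the Jordan form of $M$. Every nonzero entry of $J^k$ equals $\binom kj\lambda^{k-j}$ for some eigenvalue $\lambda$ and some $0\le j\le\min\{k,m-1\}$. If $\rho(M)>0$, its modulus is at most $k^m\rho(M)^{k-m}$, and the change of basis costs only a constant factor. If $\rho(M)=0$, then $M^k=0$ for $k\ge m$.

Item 2): If $Y=MYM^T$, then $Y=M^kY(M^k)^T\to0$. So the linear map $Y\mapsto Y-MYM^T$ is injective, and hence invertible. For the solution $Y$ of the equation, $Y_k-Y=M^k(Y_0-Y)(M^k)^T\to0$. ∎

## Appendix B: Proof of Proposition 1

Let $z_k^{(s)}$ stack the vectors $z^{(s)}_{i,k}$. Subtracting $y_{j,k}$ from both sides of (2) shows that each fusion step multiplies $z_k^{(s)}-1_N\otimes y_k$ by $G$. The stacked prediction errors and innovations are

$$\begin{aligned}
\xi_k&=1_N\otimes\omega_{k-1}-(I_N\otimes A)e_{k-1},\\
\eta_k&=1_N\otimes y_k-z_k^{(0)}=(I_N\otimes C)\xi_k+1_N\otimes\nu_k.
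\end{aligned}$$

Hence $z_k^{(l)}-z_k^{(0)}=(I_{Nr}-X)\eta_k$ with $X=G^l$. For the centralized filter, the same identity holds with $X=0$.

Since (3) reads $\hat x_{i,k}=A\hat x_{i,k-1}+K(z^{(l)}_{i,k}-z^{(0)}_{i,k})$, it follows that

$$e_k=\mathcal D_X\eta_k-\xi_k.\tag{8}$$

Substituting for $\eta_k$ and $\xi_k$ gives (4). The three terms of (4) are uncorrelated, which gives the covariance recursion. ∎

## Appendix C: Proof of Theorem 1

Equation (5) is a square linear system for the entries of $Y$, and its coefficients are polynomials in the entries of $X$. At $X=0$ it is nonsingular, by Assumption 1 and Lemma 1. By Cramer's rule, each entry of $\Pi(X)$ is a quotient of polynomials whose denominator does not vanish at $X=0$. Thus $\Pi$ is defined near $0$ and differentiable at $0$, so there are $\delta,M_0>0$ with

$$\|\Pi(X)-\Pi(0)\|_2\le M_0\|X\|_2\qquad\text{whenever }\|X\|_2\le\delta.$$

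Since $G^l\to0$, taking $X=G^l$ proves (6) for all but finitely many admissible $l$. The exceptions have $\|G^l\|_2>\delta$, so enlarging $M_0$ covers them too.

Item 1) follows from (6) and Lemma 1 applied to $G$. Item 2) follows from (6) and $\|G^l\|_2\le\|G\|_2^l$. ∎

## Appendix D: Proof of Theorem 2

Item 1): The idea is to run (4) for one step from the centralized steady state. Let $e_0=1_N\otimes u$, where $u$ has mean zero and covariance $\bar P$ and is uncorrelated with the noises. Put

$$\xi=\omega_0-Au,\qquad\eta=C\xi+\nu_1,\qquad v=K\eta-\xi.$$

By (1), the covariances of $\xi$ and $\eta$ are $P$ and $\Sigma$, and

$$E\{v\eta^T\}=K\Sigma-PC^T=0.$$

Since $\xi=K\eta-v$, the covariance of $v$ is $P-K\Sigma K^T=\bar P$. Equation (8) becomes

$$e_1=1_N\otimes v-Z\eta,\qquad Z=(I_N\otimes K)X(1_N\otimes I_r).$$

Computing the covariance of $e_1$ from this expression and from (4) gives, for every $X$,

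$$\mathcal A_X(U_N\otimes\bar P)\mathcal A_X^T+\Phi_X=U_N\otimes\bar P+Z\Sigma Z^T.\tag{9}$$

At $X=0$, this shows that $P_{cc}=U_N\otimes\bar P$. At $X=G^l$, subtracting (9) from (5) gives (7).

For admissible $l$, the maps $Y\mapsto Y-\mathcal A(l)Y\mathcal A(l)^T$ are invertible. They converge to the invertible map $Y\mapsto Y-\mathcal A_0Y\mathcal A_0^T$. Their inverses therefore converge, and so are bounded in norm by some constant $\gamma$. By (7),

$$\|\Delta_l\|_2\le\gamma\|Z_l\Sigma Z_l^T\|_2\le\gamma N\|\Sigma\|_2\|K\|_2^2\|G^l\|_2^2.$$

Item 2): Iterating (7) from zero and using Lemma 1 gives $\Delta_l\ge Z_l\Sigma Z_l^T$.

All $r\times r$ blocks of $G$ are diagonal, and the same holds for $G^l$. Hence $G^l(1_N\otimes I_r)$ is a stack of diagonal matrices whose diagonal entries are the row sums of $G^l$. Because $G^l$ is nonnegative, its largest row sum $\sigma$ is its induced $\infty$-norm, so $\sigma\ge\rho(G)^l$.

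One block of $Z_l$ thus has a column equal to $\sigma$ times a column of $K$. Let $\kappa>0$ be the smallest Euclidean norm of a column of $K$. Then

$$\|\Delta_l\|_2\ge\lambda_{\min}(\Sigma)\|Z_l\|_2^2\ge\lambda_{\min}(\Sigma)\,\kappa^2\rho(G)^{2l}.$$

Together with item 1) and Lemma 1, this gives the limit. ∎
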